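# Lower Bounds for Thompson Sampling with Delayed and Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling has a reputation for coping well with late feedback. When Agrawal and Goyal proved the first logarithmic regret bounds for it, they suggested that randomization keeps the algorithm from being trapped during a delay, and they proposed extending their analysis to delayed and batched feedback. We prove limits on any such extension. On $N$-armed Bernoulli instances with constant gaps, a fixed delay $d$ can cost Thompson Sampling $\Omega(d\ln N)$ regret, although it costs successive elimination only $O(d)$. With either delays or batches, the total regret of Thompson Sampling can exceed that of elimination by a factor $\Omega(\ln N/\ln\ln N)$. Its regret is also far from monotone in the delay: making the delay longer by a constant factor can reduce the regret by a factor $\Omega(\ln N/\ln\ln N)$.

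## 1 Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly picks one of $N$ arms and must balance gathering information against collecting reward. Thompson Sampling (TS) [11] draws one sample from the posterior of each arm and plays the arm with the largest sample. Agrawal and Goyal [1] proved the first logarithmic regret bounds for it. The dependence of those bounds on the gaps was soon sharpened [2, 6]. With Bernoulli rewards and immediate feedback, TS is now known to attain the lower bound of Lai and Robbins [7].

Much of the practical case for TS concerns feedback that is not immediate. Chapelle and Li [3] found it more robust to delayed updates than its competitors. Agrawal and Goyal offered a possible reason, namely that a randomized algorithm is unlikely to stay with a bad decision while it waits. They listed the analysis of delayed and batched feedback as a direction in which their results should be extended. Upper bounds have since been proved for delays [12] and, asymptotically, for batches [5]. To our knowledge, it has remained possible that TS handles a fixed delay as well as any algorithm, up to a constant factor.

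We show that it does not. The algorithm can be held up by many groups of bad arms in succession, each group occupying it for a full delay. We first describe the model and the algorithm, and then state the results.

### 1.1 The multi-armed bandit problem with late feedback

There are $N$ arms. Arm $i$ gives independent Bernoulli rewards with unknown mean $\mu_i$. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. If $i(t)$ is the arm played at step $t$, the regret in time $T$ is
$$\mathcal R(T)=\sum_{t=1}^T\Delta_{i(t)}.$$
We consider two feedback models, each with an integer parameter $d$.

* **Delay $d$.** The reward of step $t$ is available from step $t+d$ on.
* **Batches of size $d$.** The steps are divided into consecutive blocks of length $d$. The rewards of a block are available from the start of the next block.

For $d=1$, both are the model of [1]. We call an instance *well separated* if $\Delta_i\ge 1/8$ for all $i\ne1$.

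### 1.2 Thompson Sampling

We study the algorithm of [1], run on the available rewards as in [3, 12]. The *state* of an arm at step $t$ is the pair $(s,f)$ of its numbers of successes and failures available at that step.

> **Thompson Sampling with late feedback.** At each step $t$, independently for each arm $i$, draw $\theta_i(t)$ from $\mathrm{Beta}(s+1,f+1)$, where $(s,f)$ is the state of arm $i$. Play $i(t)=\arg\max_i\theta_i(t)$.

### 1.3 Our results

Below, $c$ and $C$ are positive absolute constants and $N$ is sufficiently large. Both theorems say that the regret stays linear through many rounds of feedback.

**Theorem 1.** *Let $N(\ln\ln N)^3\le d\le (N\ln N)/7$. With delay $d$, and also with batches of size $d$, there is a well separated $N$-armed instance on which TS has*
$$\mathbb E[\mathcal R(T)]\ge \frac T{20}\qquad\text{for all}\quad 4d\le T\le \frac{c\,d^2}{N\ln\ln N}.$$

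**Theorem 2.** *Let $N(\ln\ln N)^3\le d\le N\ln N/(\ln\ln N)^3$. With delay $d$, there is a well separated $N$-armed instance on which TS has*
$$\mathbb E[\mathcal R(T)]\ge \frac T{20}\qquad\text{for all}\quad 4d\le T\le c\,d\ln N\cdot\frac{\ln\big((N\ln N)/d\big)}{\ln\ln N}.$$
*In particular, if $d\le N(\ln N)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the expected regret reaches $\Omega(\varepsilon\, d\ln N)$.*

**Remark 1.** Up to powers of $\ln\ln N$, these are all the delays at which such an effect can be seen on well separated instances. For $d=O(N)$, the quantity $d\ln N$ is absorbed by the usual term $N\ln T$. For $d\ge CN\ln N$ and $T\le N^2$, TS has $\mathbb E[\mathcal R(T)]\le 2d+1$ on every well separated instance, in both models (Appendix C).

We now compare these bounds with earlier work. Without delay, TS has regret $O(\sum_{i\neq1}\ln T/\Delta_i)$ [2]. Joulani, György and Szepesvári [4] gave algorithms for which delay $d$ adds $O(Nd)$. Lancewicki, Segal, Koren and Mansour [8] showed that UCB with deterministic tie-breaking can indeed pay $\Omega(Nd)$, whereas successive elimination has regret
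$$O\Big(\sum_{i\ne1}\frac{\ln T}{\Delta_i}+d\Big).$$
Schlisselberg, Lancewicki, Auer and Mansour [10] improved the last term to $d$ times the average gap, which is optimal. For TS, Wu and Wager [12] proved a bound whose delay term grows at least linearly in $N$. They asked whether this growth can be made logarithmic, or whether TS can be separated from the algorithms of [8].

Take $T=N^2$, so that $\sum_{i\ne 1}\ln T/\Delta_i=\Theta(N\ln N)$ on well separated instances. Since regret is nondecreasing in $T$, our results have three consequences.

1. **The delay term of TS must grow at least logarithmically in $N$.** For no fixed $\varepsilon\in(0,1)$ does TS satisfy a bound of the form
$$O\Big((\ln N)^{1-\varepsilon}\sum_{i\ne1}\frac{\ln T}{\Delta_i}\Big)+o(d\ln N).$$
To see this, apply Theorem 2 with $d=\lfloor N(\ln N)^{1-\varepsilon/2}\rfloor$. Thus TS is separated from successive elimination, and the logarithmic growth asked about in [12] is the best one can hope for.

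2. **TS loses an unbounded factor in total regret.** For $d=\lfloor (N\ln N)/7\rfloor$, Theorem 1 gives regret $\Omega(N\ln^2N/\ln\ln N)$ in both models. Elimination has regret $O(N\ln N)$.

3. **Withholding feedback can help TS by the same factor.** On that same instance, multiplying $d$ by a large constant lowers the regret of TS itself to $O(N\ln N)$, by Remark 1.

## 2 Proof Techniques

This section is informal. Write $L=\ln N$, $\ell=\ln\ln N$ and $k=d/N$.

**Main technical difficulties.** Other algorithms do well on our instances, so the proof has to use the dynamics of TS. These dynamics are hard to follow. A few lucky arms may attract most of the plays at a given step, and the correction arrives only $d$ steps later. This resembles the herding that Mitzenmacher [9] found in load balancing with old queue lengths. We do not track the whole system. We only track groups of $N/\mathrm{poly}(L)$ arms that share a state.

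**Proof outline for Theorem 1.** Some member of a large group always draws a sample far out in the posterior tail, above $\mu_1$. This keeps the best arm from being played. It also keeps TS from exploring a second group whose tail probability is smaller by a factor $\mathrm{poly}(L)$. The second group is still intact when the first has been discredited, so it takes over for another $d$ steps, and so on. We call such a sequence of groups a *ladder*. The first $d$ plays give each arm about $k$ rewards. Grouping the arms by their numbers of failures gives a ladder with about $k/\ell$ rungs.

**Proof outline for Theorem 2.** Arms with $f$ failures and about $f$ successes become competitive when the largest sample is about $1-N^{-1/f}$. At that point one more failure multiplies the tail probability by roughly $N^{-1/f}$, and one more success roughly doubles it. So there is room for about $L/(f\ell)$ rungs with exactly $f$ failures. Summing over $f$ from $L^{1-\varepsilon}$ to nearly $L$ gives about $\varepsilon L$ rungs.

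These rungs need many more than $k$ rewards per arm, so TS must build them itself. We show that the probability of playing certain arms must grow by a factor $L^2$ within a single delay. Such an arm receives a burst of plays before the first of them is reported. By varying the time at which the burst starts, we find many bursts of every required size. If a burst begins with a failure, the arm is then left alone and becomes part of a new rung.

## 3 Regret lower bound for delayed and batched feedback

Throughout, $L=\ln N$, $\ell=\ln L$, and $k=d/N\in[\ell^3,L/7]$. We consider only steps up to $H=\lfloor NL^2\rfloor$. Asymptotic notation refers to $N\to\infty$, uniformly in $d$, and "whp" means with probability $1-o(1)$. The standard facts we use are collected in Appendix A.

**The instance.** Let $\mu_1=7/8$. There are $n=\lfloor N/L^{20}\rfloor$ *decoys*, whose means are drawn independently and uniformly from $[1/4,3/4]$. All other arms are *null*, with mean $0$. Every outcome of the draw is well separated. Probabilities include this draw unless we say otherwise.

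**Notation.** For a state $\sigma=(s,f)$, put
$$q_\sigma(x)=\Pr\big(\mathrm{Beta}(s+1,f+1)\ge1-x\big),\qquad w(\sigma)=\binom{s+f+1}{f+1}.$$
The beta–binomial identity [1, Fact 1] gives
$$q_\sigma(x)=\Pr\big(\mathrm{Bin}(s+f+1,x)\ge f+1\big).\tag{1}$$
Consequently,
$$q_\sigma(x)\ge x^{f+1},\qquad (1-x)^s\,w(\sigma)x^{f+1}\le q_\sigma(x)\le w(\sigma)x^{f+1}.\tag{2}$$

We draw the reward sequence of each arm in advance. We also draw independent uniform variables $U_{i,t}$ on $[0,1]$, and set $1-\theta_i(t)=q_\sigma^{-1}(U_{i,t})$, where $\sigma$ is the state of arm $i$ at step $t$. Let
$$X(t)=1-\max_i\theta_i(t).$$
Conditional probabilities at step $t$ are taken given everything before the samples of that step are drawn.

**Lemma 1.** *Let $T_0\le H$. Suppose that whp $X(t)\le1/20$ at all but at most $N$ steps $t\le T_0$. Then on some well separated instance, $\mathbb E[\mathcal R(T)]\ge T/20$ for all $4d\le T\le T_0$.*

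*Proof.* Apply Fact 1 with a union bound over steps and numbers of rewards. Whp, $\theta_1(t)<19/20$ whenever at least $L^2$ rewards of arm 1 are available. Arm 1 is played at most $L^2+d$ times before that many are available. So whp it is played at most $L^2+d+N\le2d$ times up to step $T_0$.

Fix decoy means for which this event has probability at least $9/10$. Then $\mathbb E[\mathcal R(T)]\ge\frac9{10}\cdot\frac{T-2d}{8}\ge T/20$. ∎

Fix a constant $a>0$. Define $x_a^-(\sigma)<x_a^+(\sigma)$ by
$$q_\sigma\big(x_a^\pm(\sigma)\big)=L^{\pm(a+4)}/N.$$
Call arm $i$ *$a$-quiet* if $U_{i,t}>L^{-a-4}/N$ for all $t\le H$. The following three properties hold whp.

* **(P1)** At most $N/L^{a+1}$ arms are not $a$-quiet. This follows from Markov's inequality, since the expected number is at most $N/L^{a+2}$.
* **(P2)** An $a$-quiet arm in state $\sigma$ is not played at a step with $X(t)\le x_a^-(\sigma)$. Indeed, the played arm has $U_{i,t}=q_\sigma(X(t))$.
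* **(P3)** At every step at which at least $N/(2L^a)$ arms share a state $\sigma$, we have $X(t)\le x_a^+(\sigma)$. For each step and each of the at most $2L^a$ such states, this fails with conditional probability at most $e^{-L^4/2}$.

An arm is *at rest in $\sigma$* at step $t$ if its state is $\sigma$ and the rewards of all its earlier plays are available. A sequence of states $\sigma_1,\dots,\sigma_J$ is an *$a$-ladder* if $x_a^+(\sigma_j)\le x_a^-(\sigma_{j+1})$ for all $j<J$.

**Lemma 2.** *Assume (P1)–(P3). Let $\sigma_1,\dots,\sigma_J$ be an $a$-ladder, and suppose that at step $u$ at least $N/L^a$ arms are at rest in each $\sigma_j$. In the batch model, suppose also that $u$ starts a batch. Then for each $j\le J$ and all $u\le t<u+jd$, at least $N/(2L^a)$ arms are in state $\sigma_j$, and $X(t)\le x_a^+(\sigma_j)$.*

*Proof.* By (P1), at least $N/(2L^a)$ of the arms at rest in each $\sigma_j$ are $a$-quiet. Those in $\sigma_1$ cannot change state before step $u+d$. So (P3) gives the claim for $j=1$.

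Suppose the claim holds for $j$. Then $X(t)\le x_a^-(\sigma_{j+1})$ for $u\le t<u+jd$. By (P2), the quiet arms at rest in $\sigma_{j+1}$ are not played during these steps. They therefore keep their state at all steps before $u+(j+1)d$, and (P3) gives the claim for $j+1$. ∎

Call $(s,f)$ *typical* if $k-\sqrt k\le s+f\le k$ and $1/3\le f/(s+f)\le2/3$. Let $t_0=2d$ in the delay model and $t_0=d+1$ in the batch model.

**Lemma 3.** *Whp, $X(t)\le N^{-4/5}$ for all $t\le t_0$, and at step $t_0$ at least $2N/L^{25}$ decoys are at rest in each typical state.*

*Proof.* See Appendix B.1. ∎

**Proof of Theorem 1.** Take $a=25$ and $m=\lfloor k\rfloor$. Consider the typical states $\rho_f=(m-f,f)$ with $m/3\le f\le2m/3$. By (2),
$$q_{\rho_f}(1/20)\ge20^{-L/7}\ge N^{-1/2},$$
so $x_{25}^+(\rho_f)\le1/20$.

For $x\le1/20$ and $f+1\le z\le m+1$,
$$\frac{\Pr(\mathrm{Bin}(m+1,x)=z+1)}{\Pr(\mathrm{Bin}(m+1,x)=z)}=\frac{m+1-z}{z+1}\cdot\frac x{1-x}\le\frac2{19}<\frac1e.$$
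By (1), this gives $q_{\rho_{f+1}}(x)\le q_{\rho_f}(x)/e$. Raising $f$ by $\lceil58\ell\rceil$ therefore lowers the tail probability by a factor of at least $L^{58}=L^{2(a+4)}$.

Taking every $\lceil58\ell\rceil$-th state gives a 25-ladder of length $J\ge k/(200\ell)$. By Lemmas 2 and 3, whp $X(t)\le1/20$ for all $t\le Jd$. Since $Jd\ge d^2/(200N\ell)$, Lemma 1 proves the theorem. ∎

## 4 Regret lower bound of order $d\ln N$ for a fixed delay

We now work in the delay model with $\ell^3\le k\le L/\ell^3$. Put $\phi=\lfloor k/2\rfloor$ and define
$$\tau_r=(\phi-r,\phi),\qquad v_r=\frac{w(\tau_r)}{w(\tau_0)},\qquad 0\le r\le\ell^{5/4}.$$
These states are typical, because $r=o(\sqrt k)$. Since $w(s,f)/w(s-1,f)=(s+f+1)/s$, we have
$$1/3\le v_{r+1}/v_r\le1/2.\tag{3}$$

Define thresholds $y_0=x_{25}^-(\tau_0)$ and $y_j=y_0L^{j/\phi}$. The integer $j$ may be negative, and $|j|$ will always be bounded by an absolute constant. From (2) and $w(\tau_0)\le2^{k+1}=N^{o(1)}$ we get
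$$y_j=N^{-(1+o(1))/\phi}\le e^{-\ell^3}.\tag{4}$$
Using (2) again, together with $L^{j/\phi}=1+o(1)$,
$$q_{\tau_r}(y_j)=(1+o(1))\,w(\tau_r)y_j^{\phi+1}=(1+o(1))\,v_r\frac{L^{j-29}}N.\tag{5}$$

Let $Q_t(y)$ be the sum of $q_\sigma(y)$ over the states $\sigma$ of all $N$ arms at step $t$. The conditional probability that $X(t)>y$ is at least $1-Q_t(y)$.

Let $t_1$ be the first step preceded by at least $N/L^{26}$ steps with $X(t)>y_0$, and let $t_1=\infty$ if there is none. If $t_1>dL$, the regret is already as large as we need. Otherwise, the next lemma shows that $X(t)$ must keep growing after step $t_1$.

**Lemma 4.** *Whp, for $i=0,\dots,99$ and all $t_1+(2i+1)d\le t\le H$, we have $Q_t(y_{8i-28})\le1/4$.*

*Proof.* The idea is that once $X(t)$ has often exceeded $y$, every arm has been played until its tail probability at $y$ became small. A martingale bound limits how far those probabilities can recover. Since decoys are scarce, $Q_t(y)$ is then so small that a larger threshold is exceeded as well. The full proof is in Appendix B.2. ∎

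Put $B=20200$, and define
$$\lambda_t=w(\tau_0)\;\mathbb E\big[X(t)^{\phi+1}\,\mathbf 1\{X(t)\le y_B\}\ \big|\ \text{the states at step }t\big].$$
By (5), $\lambda_t\le L^{B-28}/N$. This one process determines the play rates in all the states $\tau_r$.

**Lemma 5.** *Whp, if $t_1\le dL$, then at step $t_1$ at least $N/L^{25}$ decoys are at rest in each $\tau_r$, and the following hold for $t_1\le t<t_1+202d$.*

1. *$X(t)\le y_B$.*
2. *Each arm in state $\tau_r$ is played with conditional probability $v_r\lambda_t+O(e^{-\ell^2}/N)$, which is at most $L^B/N$.*
3. *If $t\le t_1+2d$, then $\lambda_t\le L^{299}/N$. If $t\ge t_1+(2i+1)d$ with $0\le i\le99$, then $\lambda_t\ge L^{8i-58}/N$.*

*Proof.* See Appendix B.3. ∎

We can now show that TS builds its own ladder. For the rest of this section, $a=2B+94$.

**Lemma 6.** *Whp, if $t_1\le dL$, then at step $t_1+201d$ at least $N/L^a$ arms are at rest in every state $(s,f)$ with*
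$$2k\le f\le L/\ell^2,\qquad f\le s\le f+\sqrt f.$$

*Proof.* We work on the event of Lemma 5.

*Step 1: the play rate jumps.* Let $\Lambda(t)=1+\sum_{u=t_1}^t\lambda_u$. By Lemma 5,
$$\Lambda(t_1+2d)\le L^{300},\qquad\Lambda(t_1+200d)\ge L^{734}.$$
Since $300+2\cdot198<734$, there is a step $t_2=t_1+jd$ with $2\le j\le199$ such that
$$\Lambda(t_2+d)\ge L^2\Lambda(t_2).$$
We have $1\le\Lambda(t_2)\le L^B$. So by (3) there is an $r=O(\ell)$ with
$$1/6\le v_r\Lambda(t_2)\le1/2.\tag{6}$$
In particular, $v_r\ge L^{-B}/6$.

*Step 2: choosing the size of the burst.* Fix a target state $(s,f)$. To move there from $\tau_r$, an arm needs $K=s+f-2\phi+r$ further plays, of which $f-\phi$ must be failures. The assumptions on $(s,f)$ give
$$f\le K\le L,\qquad |(f-\phi)-K/2|\le\sqrt K.$$

Consider $\beta(t)=v_r(\Lambda(t+d)-\Lambda(t))$. By (6), $\beta(t_1+d)\le1/2$ and $\beta(t_2)\ge(L^2-1)/6>K$. Consecutive values of $\beta$ differ by $o(1)$. Hence there is a step $t\in[t_1+d,t_2]$ with $|\beta(t)-K|\le1$.

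Both $t$ and $r$ have been chosen with hindsight. This is harmless: the sets below are defined for every fixed value of $(t_1,t,r,s,f)$, and we apply Fact 3 to all of these polynomially many choices at once.

*Step 3: many bursts start just after step $t$.* Let $h=\lfloor N/L^{B+6}\rfloor$. Let $G$ be the set of decoys that are at rest in $\tau_r$ at step $t+1$ and are played in $(t,t+h]$.

Let $A$ be the set of decoys at rest in $\tau_r$ at step $t_1$. By Lemma 5, (6) and Fact 3, at most $(1/2+o(1))|A|$ of them are played in $[t_1,t+h]$. So at least $|A|/3$ remain unplayed throughout that interval. At each step of $(t,t+h]$, each unplayed arm of $A$ has conditional probability at least $L^{-B-58}/(7N)$ of being played. Fact 3 gives
$$|G|\ge\frac{N}{3L^{25}}\cdot h\cdot\frac{L^{-B-58}}{7N}-N^{2/3}\ge\frac N{L^{2B+90}}.\tag{7}$$

*Step 4: many bursts have size exactly $K$.* All arms of $G$ remain in state $\tau_r$ through step $t+d$. Let $Y$ be the total number of their plays in $(t+h,t+d]$. Lemma 5 and Fact 3 give $Y/|G|=\beta(t)+o(1)$.

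By symmetry, these plays are the first $Y$ terms of a sequence of independent uniform draws from $G$. Apply Fact 3 to every initial segment of that sequence, and then Fact 2. The set $G'$ of arms of $G$ with exactly $K-1$ plays in $(t+h,t+d]$ satisfies
$$|G'|\ge\Omega\big(|G|/\sqrt K\big)-N^{2/3}\ge|G|/L.$$

Call a play of an arm of $G$ *stray* if it is a second or later play of that arm in $(t,t+h]$, or if it occurs in $(t+d,t+d+h]$ while the arm is still in state $\tau_r$. The number of stray plays is at most
$$2h|G|L^B/N+2N^{2/3}\le3|G|/L^6.$$
Every arm of $G$ has left state $\tau_r$ by step $t+d+h$. So an arm of $G'$ without stray plays is played exactly $K$ times after step $t$ while in state $\tau_r$. All of these plays occur by step $t+d$.

*Step 5: many bursts have the right rewards.* The set $G'$ is determined by the end of step $t+d$, before any reward of these bursts is available. Condition on everything the algorithm has seen and done by then. The remaining reward sequences of the arms in $G'$ are independent. Each of their means has density proportional to $\mu^{\phi-r}(1-\mu)^\phi$ on $[1/4,3/4]$.

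Since $r=o(\sqrt k)$, this density is within a factor $1-o(1)$ of its maximum on $|\mu-1/2|\le1/L$. It is therefore at least 1 there. For such $\mu$, Fact 2 shows that the next $K$ rewards contain exactly $f-\phi$ failures with probability $\Omega(K^{-1/2})$. Given this, the first of them is a failure with probability $(f-\phi)/K\ge1/3$. So both events occur with probability at least $L^{-2}$.

Call an arm of $G'$ *good* if both events occur and it has no stray play. By Fact 3 and (7), the number of good arms is at least
$$|G|/L^3-N^{2/3}-3|G|/L^6\ge2N/L^a.$$

*Step 6: good arms come to rest.* A good arm leaves $\tau_r$ for the state $\tau'=(\phi-r,\phi+1)$. Since $w(\tau')\le2w(\tau_r)$, equations (2), (4) and (5) give
$$q_{\tau'}(y_B)\le2y_BL^B/N\le e^{-\ell^2}/N.$$
Consider the decoys whose tail probability at $y_B$, along their reward sequence, falls to $e^{-\ell^2}/N$ or below and later reaches $L^{-a-4}/N$. By Fact 4 and Markov's inequality, whp there are at most $N/L^{a+1}$ of them. Discard these, and discard the arms that are not $a$-quiet. At least $N/L^a$ good arms remain.

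Every later state $\sigma$ of a remaining arm has $y_B\le x_a^-(\sigma)$. By (P2) and Lemma 5, once such an arm has left $\tau_r$ it is not played again before step $t_1+202d$. Its $K$ rewards are all available by step $t+2d\le t_1+201d$. So it is at rest in $(s,f)$ at step $t_1+201d$. ∎

**Proof of Theorem 2.** Put $D=a+4$, $g=\lceil6D\ell\rceil$ and $F=\max\{2k,L^{2/3}\}$. Consider the states
$$(f+jg,\ f),\qquad F\le f\le L/\ell^2,\qquad 0\le jg\le\frac L{4f},$$
where $f$ and $j$ are integers. Order them by increasing $f$, and for equal $f$ by decreasing $j$. Since $L/f\le\sqrt f$, Lemma 6 covers all of them. We check that they form an $a$-ladder.

For each such state $\sigma=(s,f)$, the first bound in (2) gives $x_a^\pm(\sigma)\le e^{-\ell^2/2}$. The other two bounds then give
$$\ln\frac1{x_a^\pm(\sigma)}=\frac{L+\ln w(\sigma)\mp D\ell+o(1)}{f+1}.\tag{8}$$
For $f\le s\le2f$, one more success multiplies $w$ by a factor in $[3/2,2]$. As $g\ln(3/2)>2D\ell+1$, consecutive states with the same $f$ satisfy the ladder condition.

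Next, $\ln w(f,f)=(f+1)\ln4+O(\ell)$. So (8) implies
$$\frac{L-O(\ell)}{f+1}\le\ln\frac1{x_a^\pm(\sigma)}-\ln4\le\frac{L+L/(4f)+O(\ell)}{f+1}.$$
Because $L/f\ge\ell^2$, the lower bound for $f$ exceeds the upper bound for $f+1$. Hence the ladder condition also holds when $f$ increases.

The length $J$ of this ladder is at most $L$, and
$$J\ge\sum_{F\le f\le L/\ell^2}\frac L{4fg}=\Omega\Big(\frac L\ell\ln\frac{L}{\ell^2F}\Big)=\Omega\Big(\frac L\ell\ln\frac Lk\Big).$$
The last step uses $L/k\ge\ell^3$.

Before step $t_1$, at most $\lceil N/L^{26}\rceil$ steps have $X(t)>y_0$. If $t_1>dL$, this covers all $t\le Jd$. Otherwise, Lemma 5 gives $X(t)\le1/20$ for the next $201d$ steps, and Lemmas 6 and 2 give the same for a further $Jd$ steps. All these steps are at most $3dL\le H$. In both cases the hypothesis of Lemma 1 holds with $T_0=Jd$, and the theorem follows. ∎

**Conclusion.** Randomization spreads the plays of TS over the arms that currently look best, but it does not stop the algorithm from dealing with groups of bad arms one delay at a time. Any extension of the bounds of [1] that keeps the optimal order without delay must therefore include a delay term of order at least $d\ln N$. For batches we have proved only the weaker order $d\ln N/\ln\ln N$, and we have not proved matching upper bounds. The constants are not optimized and the proofs need very large $N$, so the results do not conflict with the experiments of [3, 12].

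## Appendix A. Facts used in the analysis

**Fact 1.** *Let $\theta$ be a posterior sample based on the first $m$ rewards of an arm with mean $\mu$. Then $\Pr(|\theta-\mu|\ge1/16)\le4e^{-c_0m}$ for an absolute constant $c_0>0$.*

This follows from Hoeffding's inequality, applied first to the rewards and then to the binomial variable in (1).

**Fact 2.** *Let $Z$ be binomial with success probability at most $3/4$ and sufficiently large mean $\nu$. Then $\Pr(Z=z)=\Omega(\nu^{-1/2})$ for every integer $z$ with $|z-\nu|\le3\sqrt\nu$.*

This follows from Stirling's formula.

**Fact 3.** *Each of the following holds with probability at least $1-\exp(-N^{1/4})$.*

* *Let $E_t$ be an event determined by the end of step $t$, for each $t\le H$. In every interval of steps, the number of these events that occur is within $N^{2/3}$ of the sum of their conditional probabilities.*
* *A function of at most $2H$ independent variables, which changes by at most 2 when one variable is changed, is within $N^{2/3}$ of its mean.*

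These are the Azuma–Hoeffding and McDiarmid inequalities. The failure probability allows a union bound over polynomially many applications.

**Fact 4.** *Fix $y\in(0,1)$ and $0<\eta\le z$. For a decoy, let $M_m$ be $q_\sigma(y)$ at the state $\sigma$ given by its first $m$ rewards. The probability that $M_m\le\eta$ and $M_{m'}\ge z$ for some $m\le m'$ is at most $2\eta/z$.*

*Proof.* If the mean $\mu$ were uniform on $[0,1]$, then $M_m$ would be the posterior probability that $\mu\ge1-y$, and hence a nonnegative martingale. Ville's maximal inequality, applied from the first $m$ with $M_m\le\eta$, would give the bound $\eta/z$. The law of a decoy's mean has density at most 2 with respect to the uniform law. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 3

The first $d$ plays are independent and uniform over the arms. Since $k\le L/7$, Fact 3 shows that whp at least $N^{6/7}/2$ arms receive none of them. These arms are in state $(0,0)$ at all steps $t\le t_0$, and $q_{(0,0)}(x)=x$. A union bound over steps gives the first claim.

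Put $m=\lfloor N/L^3\rfloor$ and fix a typical state $(s,f)$. Call a decoy a *candidate* if both of the following hold:

* it is played exactly once in $[1,m]$ and exactly $s+f-1$ times in $(m,d]$;
* its first $s+f$ rewards contain exactly $f$ failures, and the first reward is a failure.

By Fact 2, the first condition has probability $\Omega(L^{-3}k^{-1/2})$. The second is independent of it and has probability
$$\frac f{s+f}\cdot\frac2{s+f+1}\cdot\Pr\big(\mathrm{Beta}(s+1,f+1)\in[1/4,3/4]\big)=\Omega(1/k).$$
The number of candidates is a function of the first $d$ plays and the $n$ independent reward sequences of the decoys. By Fact 3, whp every typical state has $\Omega(N/L^{24.5})$ candidates. This proves the lemma for batches.

In the delay model, we must also show that many candidates are not played in $(d,2d)$. During that interval a candidate can be in state $(0,0)$ only in $(d,d+m]$, when at least $N-m$ arms are in that state. Condition on the first $d$ plays and all reward sequences. By symmetry, a given candidate is played in $(d,d+m]$ while in state $(0,0)$ with probability at most $m/(N-m)\le2/L^3$. There are $O(L^{3/2})$ typical states. By Markov's inequality and a union bound, whp none of them loses more than half of its candidates in this way.

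At any other step of $(d,2d)$, the state $\sigma$ of a candidate has at least one failure and at most $k$ rewards. By (1), $q_\sigma(N^{-4/5})\le L^2N^{-8/5}$. So by (P2), a 25-quiet candidate is not played at such a step. By (P1), all but $N/L^{26}$ candidates are 25-quiet. This leaves at least $2N/L^{25}$ candidates at rest in $(s,f)$ at step $2d$. ∎

### B.2 Proof of Lemma 4

Whp, no arm has $\lceil L^2\rceil$ consecutive successes among its first $H$ rewards. Then every state $\sigma=(s,f)$ reached within these rewards has $s+f+1\le2L^2(f+1)$, and so $w(\sigma)\le(2eL^2)^{f+1}$. By (2) and (4),
$$q_\sigma(y_j)=N^{-(1+o(1))(f+1)/\phi}.$$
We divide these states into three kinds.

* *Low* states have $f+1<\phi/2$. They satisfy $q_\sigma(y_j)\ge N^{-0.6}$.
* *High* states have $f+1>3\phi/2$. They satisfy $q_\sigma(y_j)\le N^{-1.4}$, so arms in high states contribute at most $N^{-0.4}$ to $Q_t(y_j)$.
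* *Middle* states are the rest. They satisfy $q_\sigma(y_j)\le N^{-0.4}$ and $s\le L^3$.

For middle states, (2) and (4) give
$$q_\sigma(y_{j-28})\le2L^{-14}q_\sigma(y_j),\qquad q_\sigma(y_{j+8})\le2L^{12}q_\sigma(y_j).\tag{9}$$

**Claim.** *Fix integers $j$ and $b\ge0$. Whp the following holds for every step $u$. If $X(t)>y_j$ at $N/L^b$ or more steps $t\le u$, then at every step $t\in[u+d,H]$ no arm is in a low state and $Q_t(y_j)\le L^{b-13}$.*

*Proof of the claim.* Put $\eta=L^{b+4}/N$. Let $\kappa_i$ be the least number of rewards after which the state $\sigma$ of arm $i$ has $q_\sigma(y_j)\le\eta$. After $\lfloor L^3\rfloor$ rewards every arm is in a high state, so $\kappa_i\le L^3$.

Call a step *open for $i$* if every other arm $i'$ has $1-\theta_{i'}(t)>y_j$. Whether a step is open for $i$ can be decided before $U_{i,t}$ is revealed. So the values of $U_{i,t}$ at the first $\lceil N/L^b\rceil$ open steps are independent and uniform. (If there are fewer open steps, extend the list with independent uniform variables.) By the Chernoff bound, whp for every $i$ at least $L^4/2$ of these values are at most $\eta$.

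A step with $X(t)>y_j$ is open for all arms. Under the hypothesis of the claim, all the listed steps therefore occur by step $u$. Suppose that arm $i$ has been played fewer than $\kappa_i$ times by the end of step $u$. Then all its states so far have $q_\sigma(y_j)>\eta$, so it was played at every open step with $U_{i,t}\le\eta$. This gives at least $L^4/2>\kappa_i$ plays, a contradiction.

Thus, from step $u+d$ on, every arm $i$ has at least $\kappa_i$ available rewards. Its state after $\kappa_i$ rewards is not low, and neither is any later state. We bound the contributions to $Q_t(y_j)$ by type of arm.

*Decoys.* Let $W_i$ be the supremum of the tail probability at $y_j$ over all states of decoy $i$ from $\kappa_i$ rewards on, with $W_i=0$ if $\kappa_i=\infty$. Integrating the bound of Fact 4 gives
$$\mathbb E[W_i]\le2\eta\big(1+\ln(1/\eta)\big)\le2\eta L.$$
By Markov's inequality, whp $\sum_iW_i\le n\eta L^2\le L^{b-14}$.

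*Null arms.* Their tail probabilities only decrease, so each contributes at most $\eta$. The expected number of arms with fewer than $0.8k$ plays in $[1,d]$ is at most $Ne^{-k/50}=o(n)$. Also $u>2d$, by Lemma 3 and because $y_j=N^{-o(1)}$. So whp all but $n$ null arms are in high states, and the others contribute at most $n\eta\le L^{b-16}$.

*Arm 1.* Its state is not low, so it contributes at most $N^{-0.4}$.

The total is at most $L^{b-14}+L^{b-16}+2N^{-0.4}\le L^{b-13}$, which proves the claim.

We now prove the lemma by induction on $i$. Apply the claim with $j=0$, $b=26$ and $u=t_1$. By (9), for $t\ge t_1+d$,
$$Q_t(y_{-28})\le2L^{-14}L^{13}+N^{-0.4}\le1/4.$$
This is the case $i=0$.

Suppose the lemma holds for $i$, and put $j=8i-28$. At each of the $d$ steps starting from $t_1+(2i+1)d$, the event $X(t)>y_j$ has conditional probability at least $3/4$. By Fact 3 it occurs at least $d/2\ge N$ times. Apply the claim with $b=0$ and $u=t_1+(2i+2)d$. By (9), for $t\ge t_1+(2i+3)d$,
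$$Q_t(y_{j+8})\le2L^{12}L^{-13}+N^{-0.4}\le1/4.$$
This is the case $i+1$. Only a constant number of high-probability events have been used. ∎

### B.3 Proof of Lemma 5

We use (P1)–(P3) with $a=25$. By Lemma 3, $t_1>2d$, and at step $2d$ at least $2N/L^{25}$ decoys are at rest in each $\tau_r$. We have $y_0\le x_{25}^-(\tau_r)$. So the next play of a quiet one among them can occur only at a step with $X(t)>y_0$. There are $\lceil N/L^{26}\rceil$ such steps before $t_1$, and at most $N/L^{26}$ arms are not quiet. Hence at least $N/L^{25}$ decoys are still at rest in $\tau_r$ at step $t_1$.

*Part 1.* Put $\gamma=\lceil90\ell\rceil$ and $\sigma_j=\tau_{(j-1)\gamma}$ for $1\le j\le202$. By (3), $v_{(j-1)\gamma}\ge L^{-100(j-1)}$. So (5) gives $x_{25}^+(\sigma_j)\le y_{100j}\le y_B$.

For $x\le y_B$ and $j<202$, equations (2)–(4) give
$$q_{\sigma_{j+1}}(x)\le(1+o(1))\,2^{-\gamma}q_{\sigma_j}(x)\le L^{-58}q_{\sigma_j}(x).$$
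Thus the $\sigma_j$ form a 25-ladder. By Lemma 2, for $t_1\le t<t_1+jd$, at least $N/(2L^{25})$ arms are in state $\sigma_j$ and $X(t)\le y_{100j}$. Taking $j=202$ proves Part 1.

We also need a conditional form of this bound. Let $X_{-i}(t)=1-\max_{i'\ne i}\theta_{i'}(t)$, so that $X_{-i}(t)\ge X(t)$. For $t_1\le t<t_1+jd$ and every arm $i$, the conditional probability that $X_{-i}(t)>y_{100j}$ is at most
$$\big(1-L^{29}/N\big)^{N/(2L^{25})-1}\le e^{-L^3}.\tag{10}$$

*Part 2.* Let arm $i$ be in state $\tau_r$. Write $q=q_{\tau_r}$, take all expectations conditionally at step $t$, and omit $t$ from the notation. The arm is played with probability $\mathbb E[q(X_{-i})]$. We approximate this in three steps.

* By (10), inserting the indicator of $X_{-i}\le y_B$ changes the expectation by at most $e^{-L^3}$.
* The variables $q(X_{-i})\mathbf 1\{X_{-i}\le y_B\}$ and $q(X)\mathbf 1\{X\le y_B\}$ lie in $[0,q(y_B)]$, and they agree unless $1-\theta_i\le y_B$. So their expectations differ by at most $q(y_B)^2\le L^{2B}/N^2$.
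* By (2), replacing $q(X)$ with $w(\tau_r)X^{\phi+1}$ on the event $X\le y_B$ changes the expectation by at most $Ly_B\cdot L^B/N$.

The resulting expression is $v_r\lambda_t$. By (4), the three errors sum to $O(e^{-\ell^2}/N)$.

*Part 3.* For $t\le t_1+2d$, use (10) with $j=3$, together with (5). This gives
$$\lambda_t\le(1+o(1))\frac{L^{271}}N+e^{-L^3}\le\frac{L^{299}}N.$$
For $t\ge t_1+(2i+1)d$, Lemma 4 and (10) show that $y_{8i-28}<X(t)\le y_B$ with conditional probability at least $2/3$. By (5),
$$\lambda_t\ge\Big(\frac23-o(1)\Big)\frac{L^{8i-57}}N\ge\frac{L^{8i-58}}N.\qquad∎$$

## Appendix C. Long delays

We prove the upper bound in Remark 1. Let the instance be well separated, and let $k=d/N\ge C\ln N$ and $T\le N^2$.

Except with probability $Ne^{-k/8}$, every arm is played at least $k/2$ times in the first $d$ steps. In both models these rewards are available at every step after $2d$.

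Apply Fact 1 with a union bound over arms, steps and numbers of rewards. Except with further probability $4N^5e^{-c_0k/2}$, every sample based on at least $k/2$ rewards is at distance less than $1/16$ from the mean of its arm. Then arm 1 is played at every step after $2d$.

For $C$ large, the two failure probabilities sum to at most $N^{-2}$. Hence $\mathbb E[\mathcal R(T)]\le2d+1$. ∎
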